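\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\WW}{\mathcal W}
\newcommand{\gr}{\operatorname{gr}}
\newcommand{\Coin}{\operatorname{Coin}}
\newcommand{\cto}{\rightsquigarrow}

\begin{document}

\title[Nash Equilibria on Polyhedra]{Nash Equilibria on Polyhedra via Homological Selection and Resonance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Basu, Basu and Mj proved that a game whose strategy spaces are simplices has a Nash equilibrium if its best responses have approximate continuous selections with values in symmetric products. We determine all families of compact connected polyhedra that can replace the simplices, for games with continuous costs on any finite undirected network of players. The theorem holds if and only if the rational cohomology rings of the strategy spaces have no \emph{resonance}, that is, no system of non-zero cup products whose degrees form a non-zero circulation on the network. For spheres this says that neighbouring players have spheres of different dimensions. Existence is proved more generally for compact connected ANRs with no resonance over a given field, when the best responses admit homological selections over that field.
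\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This paper answers the following topological question.

\medskip

Let $A_1,\dots,A_N$ be compact connected polyhedra, and write $SP^M(X)$ for the $M$-fold symmetric product of $X$. For each $i$ let $f_i:\prod_{j\ne i}A_j\to SP^{M_i}(A_i)$ be continuous. For which $A_1,\dots,A_N$ must there be a point $(a_1,\dots,a_N)$ such that every $a_i$ is one of the points of $f_i((a_j)_{j\neq i})$?

\medskip

We also answer it when the indices are the vertices of a graph and $f_i$ depends only on the neighbours of $i$.

If $f_i$ lists the best responses of player $i$, such a point is a Nash equilibrium. By the main theorem of Basu, Basu and Mj \cite[Theorem 3.2]{BBM}, one exists when all the $A_i$ are simplices. We replace that hypothesis by a condition on the rings $H^*(A_i;\Q)$ which is both necessary and sufficient (Theorem \ref{main}).

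\subsection{Preliminaries}
Topological extensions of Nash's theorem \cite{Na} have taken two directions.

In the first, the best responses are kept acyclic and the strategy spaces are generalized, using the fixed point theorems of Eilenberg and Montgomery \cite{EM}. Debreu \cite{De} treated contractible polyhedra. Blagojevi\'c and Sch\"utte \cite{BS} treat compact absolute neighbourhood retracts (ANRs) that are acyclic over a field. Both papers also let the players constrain one another, which we do not. Tesfatsion \cite{Te} allows non-acyclic ANRs, provided the joint best response of the game at hand has non-zero Lefschetz number.

In the second, the strategy spaces remain simplices and the best responses need not be acyclic. This is the setting of \cite{BBM}. Closely related is the work of Simon, Spie\.z and Toru\'nczyk on the spanning property with $\Z/2$ coefficients; see \cite{SST}.

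Our existence theorem (Theorem \ref{exist}) covers both kinds of best responses. It applies to families in which no strategy space is acyclic or has the fixed point property, and it assumes nothing about the Lefschetz number of the individual game. The Lefschetz theory behind it is classical. For maps to symmetric products it is due to Maxwell \cite{Max} and Masih \cite{Mas}, and for weighted maps to Darbo (see \cite{PS}; the two classes are compared in \cite{GSS}). What we add is that a player's response does not depend on his own strategy, and that in the absence of resonance this removes every term of the trace but one.

Most of the work lies in the converse (Theorem \ref{counter}). A vanishing Lefschetz number does not by itself produce a game without equilibria. The usual ways of cancelling fixed points make each response depend on all the variables, and the polyhedra need not be manifolds. We first cancel the equilibria without regard to who observes whom, and then restore the correct dependence one player at a time. As in \cite{BBM}, the Dold--Thom theorem links symmetric products with homology. Here it is used to construct responses.

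\subsection{Nash Equilibria}
Let $\Gamma$ be a simple undirected graph on the set of players $\{1,\dots,N\}$, and let $\nu(i)$ be the set of neighbours of $i$. Player $i$ has a \emph{strategy space} $A_i$, which is always a non-empty compact connected metric ANR. Put
\[
A=\prod_i A_i,\qquad B_i=\prod_{j\in\nu(i)}A_j ,
\]
and let $\pi_i:A\to B_i$ be the projection. Products carry the maximum metric.

A \emph{game} on $(\Gamma;A_1,\dots,A_N)$ consists of continuous cost functions $r_i:B_i\times A_i\to\R$. This is a graphical game in the sense of \cite{KLS}. The ordinary $N$-person games considered in \cite{BBM} correspond to the complete graph.

\begin{defn}
The \emph{best response} of player $i$ to $b\in B_i$ is the set $R_i(b)$ of minimizers of $r_i(b,\cdot)$. A point $a\in A$ is a \emph{Nash equilibrium} if $a_i\in R_i(\pi_ia)$ for all $i$.
\end{defn}

Thus an equilibrium is a point of $A$, and no further randomization is allowed. By a \emph{multifunction} $F$ from $B$ to $X$ we mean one with non-empty values and closed graph $\gr(F)\subset B\times X$. Each $R_i$ is a multifunction, and this is the only consequence of the continuity of $r_i$ that we use.

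\subsection{Motivational Example: a Phase, a Direction and a Rotation}
Let three players, all adjacent, have strategy spaces $S^1$, $S^2$ and $SO(3)$. Suppose their best responses are unique, so that they form a continuous map $R:A\to A$. The ring $H^*(A;\Q)$ has generators $e_1,e_2,e_3$ of degrees $1,2,3$, one from each factor. The class $R^*e_i$ comes from the other two factors. Hence $R^*e_1=R^*e_2=0$, and $R^*e_3$ is a multiple of $e_1e_2$. So $R^*$ is nilpotent in positive degrees, the Lefschetz number is $1$, and there is an equilibrium. Yet each of the three spaces has a self-map without fixed points.

In contrast, let two adjacent players choose points of the same sphere. If the first wants to match the second, and the second wants to be antipodal to the first, there is no equilibrium. What matters is therefore how the strategy spaces are related to one another.

\subsection{Unordered Tuples of Points}
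We write points of $SP^M(Y)=Y^M/\Sigma_M$ as formal sums of $M$ points of $Y$. A \emph{configuration map} $f:X\cto Y$ is a continuous map $X\to SP^M(Y)$ for some $M\ge1$. We write $y\in f(x)$ if $y$ occurs in $f(x)$. The finite set of all such $y$ is the \emph{support} of $f(x)$; it depends continuously on $x$ in the Hausdorff metric.

For $k\geq1$ the multiple $kf:X\to SP^{kM}(Y)$ has the same supports as $f$. If $s:Y\cto Y'$ and $f(x)=y_1+\dots+y_M$, the formula $(s\circ f)(x)=s(y_1)+\dots+s(y_M)$ defines a configuration map $s\circ f:X\cto Y'$.

\subsection{Hypotheses for Existence of Equilibria}
We consider three assumptions on a game. The first two are those of \cite{BBM}, where (A2) is called weak configurability. In the third, $\F$ is a field.

\smallskip
\noindent\textbf{(A1)} Every $R_i$ is continuous in the Hausdorff metric.

\noindent\textbf{(A2)} For every $i$ and $\epsilon>0$ there is $f:B_i\cto A_i$ such that, for all $b$, each point of $f(b)$ is within $\epsilon$ of $R_i(b)$.

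\noindent\textbf{(A3)} Every $R_i$ admits a homological selection over $\F$ (Definition \ref{seldef}).
\smallskip

By Theorem \ref{selection}, (A2) implies (A3) over $\Q$. Assumption (A3) also holds when the best responses are acyclic, for instance for multilinear costs on simplices. Assumption (A1) alone is insufficient even on simplices \cite[Section 4]{BBM}.

The hypothesis on the strategy spaces is the following.

\begin{defn}\label{resdef}
A \emph{resonance} of $(\Gamma;A_1,\dots,A_N)$ over $\F$ assigns to each ordered pair $(i,j)$ of neighbours a class $x_{ij}\in H^{w_{ij}}(A_j;\F)$, where the degrees $w_{ij}\ge0$ are not all zero, so that
\begin{enumerate}
\item $y_j=\prod_{i\in\nu(j)}x_{ij}$ is non-zero for every $j$;
\item $\sum_{j\in\nu(i)}w_{ij}=\sum_{j\in\nu(i)}w_{ji}$ for every $i$.
\end{enumerate}
The common value in (2) is denoted by $d_i$; it is the degree of $y_i$. Player $i$ is \emph{active} if $d_i>0$. If there is no resonance, the family is \emph{non-resonant} over $\F$.
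\end{defn}

One may think of $x_{ij}$ as the class on $A_j$ to which player $i$ reacts.

\begin{theorem}[Main Theorem]\label{main}
Let $A_1,\dots,A_N$ be compact connected polyhedra. For games on $(\Gamma;A_1,\dots,A_N)$ the following are equivalent.
\begin{enumerate}
\item The family is non-resonant over $\Q$.
\item Every game satisfying \textup{(A3)} over $\Q$ has a Nash equilibrium.
\item Every game satisfying \textup{(A2)} has a Nash equilibrium.
\item Every game satisfying both \textup{(A1)} and \textup{(A2)} has a Nash equilibrium.
\end{enumerate}
\end{theorem}

Simplices have no cohomology of positive degree, so (1)$\Rightarrow$(3) contains \cite[Theorem 3.2]{BBM}.

Condition (1) is often easy to check. Call the family \emph{separated} if no two neighbours have non-zero rational cohomology in a common positive degree.

\begin{lemma}\label{two}
A family that is not separated has a resonance over $\Q$. In any resonance over $\Q$ of a separated family, each active player $i$ has at least two neighbours $j$ with $w_{ij}>0$, and all such neighbours are active.
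\end{lemma}

\begin{proof}
If neighbours $i,j$ share a degree $d>0$, take $x_{ij}$ and $x_{ji}$ non-zero of degree $d$, and all other classes equal to $1$. If an active player $i$ has only one neighbour $j$ with $w_{ij}>0$, then $y_i$ and $x_{ij}$ are non-zero classes of the same positive degree on $A_i$ and $A_j$, so the family is not separated. Finally, $d_j\ge w_{ij}$.
\end{proof}

\begin{cor}\label{easy}
Let the $A_i$ be compact connected polyhedra. Suppose that $\Gamma$ is a forest, or that in all but at most one of the rings $H^*(A_i;\Q)$ every product of two classes of positive degree vanishes. Then every game satisfying \textup{(A2)} has a Nash equilibrium if and only if the family is separated.

In particular, for spheres $A_i=S^{n_i}$ with $n_i\ge1$ and any $\Gamma$, this happens if and only if $i\mapsto n_i$ is a proper colouring of $\Gamma$.
\end{cor}

\begin{proof}
By Theorem \ref{main} and Lemma \ref{two}, it suffices to rule out a resonance of a separated family. Suppose there is one, with $n$ active players. Each has two active neighbours, so $\Gamma$ is not a forest. Moreover at least $2n$ of the $w_{ij}$ are positive. If products vanish on $A_j$, then $w_{ij}>0$ for at most one $i$. For an exceptional $j$ it holds for at most $n-1$ values of $i$. So fewer than $2n$ of the $w_{ij}$ are positive, a contradiction.
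\end{proof}

In general separation is not enough; see Section \ref{many}.

\section{Homological Selection}

In \cite{BBM} a homological selection is a relative cycle in the graph of a multifunction, lying over a non-zero multiple of the fundamental class of a disk. Our domains need not have a fundamental class. We therefore use chain maps, in the tradition of Begle \cite{Be}, O'Neill \cite{ON}, and Banakh and Cauty \cite{BC}.

In this section and the next, coefficients lie in a field $\F$. We write $S_*(X)$ for the singular chain complex, and $|c|$ for the union of the images of the simplices of a chain $c$. For an open cover $\WW$ of $X$, the subcomplex $S^\WW_*(X)$ is spanned by the simplices contained in a member of $\WW$. Its inclusion in $S_*(X)$ is a chain homotopy equivalence. Throughout the section, $B$ and $X$ are compact metric ANRs.

\begin{defn}\label{seldef}
A multifunction $F$ from $B$ to $X$ \emph{admits a homological selection over $\F$} if the following holds. For every open $U\supset\gr(F)$ and every $n$, there are an open cover $\WW$ of $B$ and an augmentation-preserving chain map $\phi:S^\WW_*(B)\to S_*(X)$, defined in degrees at most $n$, such that
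\[
|\sigma|\times|\phi(\sigma)|\subset U
\]
for every simplex $\sigma$ on which $\phi$ is defined.
\end{defn}

If every neighbourhood of $\gr(F)$ contains the graph of a multifunction admitting a homological selection, then $F$ admits one too. The next lemma is the classical Vietoris--Begle construction, applied to weighted carriers as in \cite{PS}.

\begin{lemma}\label{carrier}
Let $F$ be a multifunction from $B$ to $X$. For each $b$ let $c(b)$ be a $0$-chain in $F(b)$ of augmentation $1$. Suppose that for every $b$ and every open $V\supset F(b)$:
\begin{enumerate}
\item there is an open $V'$ with $F(b)\subset V'\subset V$ such that $H_q(V')\to H_q(V)$ is zero for all $q\ge1$;
\item $c(b')$ is homologous to $c(b)$ in $V$ for all $b'$ near $b$.
\end{enumerate}
Then $F$ admits a homological selection.
\end{lemma}

\begin{proof}
We show by induction on $n$ that for every $U$ there is a chain map as in Definition \ref{seldef} with $\phi(b)=c(b)$ on $0$-simplices. The case $n=0$ is clear.

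Let $n\ge1$. By compactness and upper semicontinuity there are finitely many compact sets $W_l$, whose interiors cover $B$, and open sets $V'_l\subset V_l$ as in (1), such that
\[
W_l\times V_l\subset U,\qquad F(W_l)\subset V'_l,
\]
and all the chains $c(b)$ with $b\in W_l$ are homologous in $V_l$. The set
\[
U'=U\setminus\bigcup_l W_l\times(X\setminus V'_l)
\]
is an open neighbourhood of $\gr(F)$. Apply the inductive hypothesis to $U'$, and refine the resulting cover $\WW$ so that each member lies in some $W_l$.

Let $\sigma$ be an $n$-simplex of $S_*^\WW(B)$, and choose $l$ with $|\sigma|\subset W_l$. By the definition of $U'$, the cycle $\phi(\partial\sigma)$ lies in $V'_l$. It bounds in $V_l$, by (2) if $n=1$ and by (1) if $n>1$. Let $\phi(\sigma)$ be a chain in $V_l$ with this boundary.
\end{proof}

\begin{theorem}[Homological Selection]\label{selection}
A multifunction $F$ from $B$ to $X$ admits a homological selection over $\F$ in each of the following cases.
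\begin{itemize}
\item[(a)] $\F=\Q$, and for every open $U\supset\gr(F)$ there is $f:B\cto X$ with $(b,x)\in U$ whenever $x\in f(b)$.
\item[(b)] Every $F(b)$ has the \v Cech cohomology of a point over $\F$.
\item[(c)] $B\subset\R^m$ is an $m$-dimensional product of simplices, $X$ is a simplex, and for every open $U\supset\gr(F)$ the projection
$H_m(U,U\cap(\partial B\times X))\to H_m(B,\partial B)$ is non-zero.
\end{itemize}
\end{theorem}

Case (a) covers (A2). Case (c) covers the homological selections of \cite{BBM} over $\Q$, and the spanning property on such domains over $\Z/2$.

\begin{proof}
(a) It suffices to apply Lemma \ref{carrier} to the support of a map $f:B\to SP^M(X)$, with $c(b)=f(b)/M$. An ANR is locally contractible. So we may take for $V'$ a disjoint union of neighbourhoods of the points of $f(b)$, each contractible in $V$. This gives (1). For $b'$ near $b$, each of these neighbourhoods contains equally many points of $f(b')$ and of $f(b)$, counted with multiplicity. This gives (2).

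(b) Let $c(b)$ be any point of $F(b)$. Given $V$, choose an open $V''\supset F(b)$ with closure in $V$. Since $V$ is an ANR and this closure is compact, the inclusion $V''\to V$ factors up to homotopy through a finite complex. So the image of $\tilde H^*(V)$ in $\tilde H^*(V'')$ is finite-dimensional. The \v Cech cohomology of $F(b)$ is the direct limit of the cohomology of its neighbourhoods, so this image vanishes on a smaller neighbourhood $V'$. Dually, $\tilde H_*(V')\to\tilde H_*(V)$ is zero, which gives (1) and (2).

(c) Choose in $U$ a simplicial $m$-chain $z$, with boundary over $\partial B$, which projects to the fundamental class. Dilate its $\R^m$-coordinates slightly from an interior point of $B$, and then move the $\R^m$-coordinates of its vertices into general position. If these changes are small enough, $\partial z$ projects outside $B$, each simplex projects injectively, and the part of $|z|$ over $B$ still lies in $U$.

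That part is the graph of a finite-valued multifunction. Weight each of its points by the local degree of the projection of $z$ there. By additivity and homotopy invariance of the degree, the weights in a fibre have sum $1$, and the weight of a point is the total weight near it in any nearby fibre. So Lemma \ref{carrier} applies as in (a).
\end{proof}

\section{Existence of Nash Equilibria}

We first prove the Lefschetz theorem in a form that records which variables each response depends on.

\begin{lemma}\label{lef}
Suppose a game satisfies \textup{(A3)} over $\F$ and has no Nash equilibrium. Then there are degree-preserving linear maps $\theta_i:H^*(A_i)\to H^*(B_i)$, with $\theta_i(1)=1$, such that the endomorphism of $H^*(A)$ given by
\[
\Theta(e_1\times\dots\times e_N)=\pi_1^*\theta_1(e_1)\cup\dots\cup\pi_N^*\theta_N(e_N)
\]
has Lefschetz number zero.
\end{lemma}

\begin{proof}
By compactness there is $\epsilon>0$ such that no $a\in A$ has $(\pi_ia,a_i)$ within $2\epsilon$ of $\gr(R_i)$ for all $i$. Let $U_i$ be the open $\epsilon$-neighbourhood of $\gr(R_i)$.

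Since $A$ is a compact ANR, there are a compact polyhedron $P$ and maps $\alpha:A\to P$ and $\beta:P\to A$ such that $\beta\alpha$ is homotopic to the identity and within $\epsilon/2$ of it \cite{Han}. In particular the cohomology of $A$, and of its retracts $A_i$ and $B_i$, is finite-dimensional and vanishes above degree $\dim P$. Put $n=\dim P+1$. Choose $\WW_i$ and $\phi_i$ for $U_i$ and $n$ as in Definition \ref{seldef}. Let $\theta_i$ be the map induced by $\phi_i$ on cohomology in degrees below $n$.

Let $\WW$ be an open cover of $A$ refining every $\pi_i^{-1}\WW_i$. In degrees at most $n$, let $\Phi$ be the composite
\[
S^\WW_*(A)\longrightarrow S^\WW_*(A)^{\otimes N}\xrightarrow{\ \bigotimes\phi_i\pi_{i\#}\ }\bigotimes_iS_*(A_i)\longrightarrow S_*(A).
\]
The first map is the Alexander--Whitney diagonal and the last is the Eilenberg--Zilber product. Then $\Phi$ induces $\Theta$. As the diagonal of a simplex involves only its faces, $\Phi$ has the following property.
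\begin{itemize}
\item[$(*)$] If $a\in|\Phi(\sigma)|$, then for each $i$ there is $a'\in|\sigma|$ with $(\pi_ia',a_i)\in U_i$.
\end{itemize}

Choose a triangulation $K$ of $P$ so fine that $\beta$ maps each simplex into a member of $\WW$, and onto a set of diameter less than $\epsilon/2$. Order the vertices, so that the simplicial chains $C_*(K)$ form a subcomplex of $S_*(P)$.

There is a chain homotopy inverse $\kappa:S_*(P)\to C_*(K)$ carrying $S_*(L)$ into $C_*(L)$ for every subcomplex $L$. Indeed, construct $\kappa$ and a homotopy $h$ by induction on dimension. If $L$ is the smallest subcomplex containing a singular simplex $\tau$, then $\tau+h\partial\tau$ is a cycle of the acyclic complex $S_*(L)/C_*(L)$. So it can be written as $\kappa\tau-\partial h\tau$ with $\kappa\tau\in C_*(L)$ and $h\tau\in S_*(L)$.

Consider the chain map $\Psi=\kappa\,\alpha_\#\Phi\,\beta_\#:C_*(K)\to C_*(K)$. Suppose a simplex $\sigma$ occurs in $\Psi(\sigma)$. Then there are a point $a\in|\Phi\beta_\#\sigma|$ and a simplex of $K$ containing both $\sigma$ and $\alpha(a)$. So $a$ is within $\epsilon$ of every point of $\beta(\sigma)$. By $(*)$, the point $(\pi_ia,a_i)$ is within $2\epsilon$ of $\gr(R_i)$ for every $i$, contrary to the choice of $\epsilon$.

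Hence $\Psi$ has trace zero in every degree, and by the Hopf trace formula its Lefschetz number is zero. Since $\beta_*\alpha_*$ is the identity, this is also the Lefschetz number of $\Theta$.
\end{proof}

\begin{theorem}\label{exist}
Let $A_1,\dots,A_N$ be compact connected metric ANRs such that $(\Gamma;A_1,\dots,A_N)$ is non-resonant over a field $\F$. Then every game satisfying \textup{(A3)} over $\F$ has a Nash equilibrium.
\end{theorem}

\begin{proof}
It suffices to show that any $\Theta$ of the form in Lemma \ref{lef} has Lefschetz number $1$. Choose a homogeneous basis containing $1$ in each $H^*(A_i)$, and use the product basis of $H^*(A)$. The element $1\times\dots\times1$ contributes $1$.

Let $e=e_1\times\dots\times e_N$ be another basis element. It has positive degree, since the spaces are connected. By the K\"unneth formula, each $\theta_i(e_i)$ is a sum of cross products of homogeneous classes $x_{ij}\in H^*(A_j)$, $j\in\nu(i)$, with
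\[
\sum_{j\in\nu(i)}\deg x_{ij}=\deg e_i .
\]
Choosing one summand for each $i$, we see that $\Theta(e)$ is a sum of terms $\pm y_1\times\dots\times y_N$, where $y_j=\prod_{i\in\nu(j)}x_{ij}$. If such a term has non-zero coefficient on $e$, then $y_j\ne0$ and $\deg y_j=\deg e_j$ for every $j$. The classes $x_{ij}$ then form a resonance. As there is none, $e$ contributes nothing to the trace.
\end{proof}

\section{Counterexamples}

From now on the $A_i$ are polyhedra, and cohomology is rational unless stated otherwise.

\begin{theorem}\label{counter}
Let $A_1,\dots,A_N$ be compact connected polyhedra such that $(\Gamma;A_1,\dots,A_N)$ has a resonance over $\Q$. Then there are configuration maps $f_i:B_i\cto A_i$ such that no $a\in A$ satisfies $a_i\in f_i(\pi_ia)$ for all $i$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{main}, assuming Theorem \ref{counter}]
Theorem \ref{exist} gives (1)$\Rightarrow$(2), Theorem \ref{selection}(a) gives (2)$\Rightarrow$(3), and (3)$\Rightarrow$(4) is trivial. If (1) fails, take the maps $f_i$ of Theorem \ref{counter}, and let $r_i(b,a_i)$ be the distance from $a_i$ to the support of $f_i(b)$. This cost is continuous, and $R_i(b)$ is that support. The game satisfies (A1) and (A2) and has no equilibrium.
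\end{proof}

\subsection{Scheme of the Construction}
It is enough to prove the conclusion of Theorem \ref{counter} for a non-empty induced subgraph of $\Gamma$. The remaining players can be given constant maps and be ignored by the others.

Steps 1 and 2 replace the responses by configuration maps to spheres, and settle the families that are not separated. Step 3 turns a resonance into a system of coincidence conditions with no common solution, in which each condition may involve all the players. Step 4 converts these conditions, one at a time, into conditions that come from responses.

\subsection{Step 1: Configuration Maps to Spheres}
Let $d\ge1$ and fix a base point $*\in S^d$. Adding $*$ embeds $SP^M(S^d)$ in $SP^{M+1}(S^d)$. By the Dold--Thom theorem \cite{DT}, the union $SP^\infty(S^d)$ is a $K(\Z,d)$, and addition of configurations induces addition of cohomology classes.

For each $n$, the pair $(SP^\infty(S^d),SP^M(S^d))$ is $n$-connected for all large $M$. For $d=1$ all the inclusions are homotopy equivalences \cite{Mo}. For $d\ge2$ the spaces are simply connected and the inclusions are injective on integral homology \cite{Do}. The claim then follows from the finite generation of the groups $H_q(K(\Z,d);\Z)$ and the relative Hurewicz theorem.

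A map $g:X\to SP^M(S^d)$ thus represents an integral class. Let $[g]\in H^d(X)$ be its rational image divided by $M$. Then $[kg]=[g]$, and for a single-valued map $[g]$ is the pull-back of the generator of $H^d(S^d)$.

\begin{lemma}\label{extend}
Let $(X,Y)$ be a compact polyhedral pair, let $g:Y\cto S^d$, and let $\xi\in H^d(X)$ restrict to $[g]$. Then some multiple of $g$ extends to $\bar g:X\cto S^d$ with $[\bar g]=\xi$.
\end{lemma}

\begin{proof}
Let $g$ take values in $SP^M(S^d)$ and represent the integral class $\eta$. For some $k\ge1$ the class $kM\xi$ is the image of an integral class $\zeta$. Then $\zeta|_Y-k\eta$ is torsion. Multiplying $k$ and $\zeta$ by a suitable positive integer, we may assume that $\zeta|_Y=k\eta$ and that $(SP^\infty(S^d),SP^{kM}(S^d))$ is $(\dim X)$-connected. By homotopy extension, $kg$ extends to a map $X\to SP^\infty(S^d)$ representing $\zeta$. Deform this map into $SP^{kM}(S^d)$ relative to $Y$.
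\end{proof}

For a continuous map $v:X\to S^d$ and $g:X\cto S^d$, put
\[
\Coin(v,g)=\{x\in X: v(x)\in g(x)\},\qquad \gamma(v,g)=[v]+(-1)^d[g].
\]

\begin{lemma}\label{coin}
The class $\gamma(v,g)$ vanishes on the complement of $\Coin(v,g)$.
\end{lemma}

\begin{proof}
On this complement, move each point $y\in g(x)$ to $-v(x)$ along the normalization of $(1-t)y-tv(x)$. This vector is non-zero because $y\ne v(x)$. So there $[g]=[-v]=(-1)^{d+1}[v]$.
\end{proof}

\subsection{Step 2: Spheres as Multivalued Retracts}
The next lemma is a weighted form of Alexander's construction of branched coverings of the sphere \cite{Al}.

\begin{lemma}\label{sphere}
Let $X$ be a compact polyhedron, $d\ge1$ and $0\ne y\in H^d(X)$. There are a $d$-dimensional subpolyhedron $Z\subset X$, a finite-to-one continuous semialgebraic map $u:Z\to S^d$, and $s:S^d\cto Z$ such that
\begin{enumerate}
\item $H^d(Z)$ is one-dimensional, and both $y|_Z$ and $[u]$ are non-zero;
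\item $u(z)=p$ whenever $z\in s(p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Triangulate $X$. Among the simplicial $d$-cycles $c$ with $\langle y,c\rangle\ne0$, choose one with the fewest simplices, and scale it to be integral. Let $Z$ be its support. If $H_d(Z)$ had dimension at least two, $Z$ would carry a non-zero cycle on which $y$ vanishes. Subtracting a suitable multiple of it from $c$ would remove a simplex. So $H_d(Z)=\Q c$.

Subdivide $Z$ barycentrically, and label each new vertex by the dimension of the simplex whose barycentre it is. Each $d$-simplex $\sigma$ of the subdivision carries every label $0,\dots,d$ once. The labels give an affine parametrization $e_\sigma:\Delta^d\to\sigma$, and the subdivided cycle is $\sum n_\sigma e_\sigma$ with non-zero integers $n_\sigma$. Faces omitting different labels are distinct. Hence the cycle condition says that the formal sum $\sum n_\sigma e_\sigma$ restricts to zero on each facet of $\Delta^d$. In particular
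\begin{equation}\label{facet}
\sum_\sigma n_\sigma e_\sigma(t)=0\qquad(t\in\partial\Delta^d)
\end{equation}
as a formal sum of points.

Identify $S^d$ semialgebraically with the union of two copies $\Delta_+,\Delta_-$ of $\Delta^d$ along their boundary. Let $u$ send $e_\sigma(t)$ to $t\in\Delta_+$ if $n_\sigma>0$, and to $t\in\Delta_-$ if $n_\sigma<0$. These formulas agree on common faces, so $u$ is continuous. Define
\[
s(t)=\sum_{n_\sigma>0}n_\sigma e_\sigma(t)\quad(t\in\Delta_+),\qquad
s(t)=\sum_{n_\sigma<0}|n_\sigma|\,e_\sigma(t)\quad(t\in\Delta_-).
\]
By \eqref{facet} the two sums have the same total weight $M>0$ and agree on $\partial\Delta^d$. So $s:S^d\to SP^M(Z)$ is continuous, and it satisfies (2). Finally $u_*c=\pm M[S^d]$, so $[u]\ne0$.
\end{proof}

Suppose Lemma \ref{sphere} has been applied to every $A_i$, in some degree $d_i$, giving $Z_i$, $u_i$ and $s_i$. Write
\[
Z=\prod_iZ_i,\qquad Z_{\nu(i)}=\prod_{j\in\nu(i)}Z_j\subset B_i ,
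\]
and regard $u_i$ also as a map on $Z$.

\begin{lemma}\label{reduce}
Suppose there are $g_i:Z_{\nu(i)}\cto S^{d_i}$ such that each $[g_i]$ extends to a class on $B_i$ and $\bigcap_i\Coin(u_i,g_i\pi_i)=\emptyset$. Then the conclusion of Theorem \ref{counter} holds.
\end{lemma}

\begin{proof}
By Lemma \ref{extend}, a multiple of $g_i$ extends to $\bar g_i:B_i\cto S^{d_i}$. Put $f_i=s_i\circ\bar g_i$. If $a_i\in f_i(\pi_ia)$ for all $i$, then $a\in Z$. Lemma \ref{sphere}(2) then gives $u_i(a)\in g_i(\pi_ia)$ for all $i$, which is impossible.
\end{proof}

This proves Theorem \ref{counter} for a family that is not separated. Pass to two neighbours, say $1$ and $2$, with non-zero cohomology in a common degree $d>0$. Apply Lemma \ref{sphere} to both in that degree, and take $g_1=u_2$ and $g_2=-u_1$.

\subsection{Step 3: Conditions with No Common Solution}
Now let the family be separated, and fix a resonance. The numbers $w_{ij}$ vanish unless both $i$ and $j$ are active. So the resonance restricts to a resonance on each component of the subgraph induced on the active players. Passing to one component, we may assume that $\Gamma$ is connected and that all players are active.

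Write $d(J)=\sum_{j\in J}d_j$ for a set $J$ of players, and $D=d_1+\dots+d_N$. We claim that
\begin{equation}\label{room}
d_i\ge2\qquad\text{and}\qquad d(\nu(i))\ge d_i+2\qquad\text{for all }i.
\end{equation}
The first inequality is immediate from Lemma \ref{two}. That lemma also shows that $\nu(i)$ has at least two elements, and that $d_j\ge w_{ji}+1$ for each $j\in\nu(i)$. Summing over $j$ gives the second.

Apply Lemma \ref{sphere} to the classes $y_i\in H^{d_i}(A_i)$ of Definition \ref{resdef}. Then $\dim Z=D$, and $H^D(Z)$ is one-dimensional with generator $[u_1]\cdots[u_N]$. Let $\xi_i\in H^{d_i}(B_i)$ be the cross product of the classes $x_{ij}$, $j\in\nu(i)$. For $t\in\Q^N$ put
\[
\gamma_i=[u_i]+t_i\,\pi_i^*\xi_i\in H^{d_i}(Z).
\]
Then $\gamma_1\cdots\gamma_N=p(t)[u_1]\cdots[u_N]$, where $p$ is a rational polynomial of degree at most one in each variable. The coefficient of $t_1\cdots t_N$ is non-zero, because $\prod_i\pi_i^*\xi_i=\pm y_1\times\dots\times y_N$ is non-zero on $Z$. Choose $t_2,\dots,t_N$ so that the coefficient of $t_1$ does not vanish, and solve $p(t)=0$ for $t_1$. We fix this $t$, so that
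\[
\gamma_1\cdots\gamma_N=0 .
\]

\begin{defn}
A \emph{test pair} for player $i$ is a pair $(v,g)$, where $v:Z\to S^{d_i}$ is continuous and semialgebraic, $g:Z\cto S^{d_i}$, and $\gamma(v,g)=\lambda\gamma_i$ for some $\lambda\ne0$. It is \emph{legal} if $v=u_i$ and $g=g'\pi_i$, where $g':Z_{\nu(i)}\cto S^{d_i}$ and $[g']$ is the restriction of $(-1)^{d_i}t_i\xi_i$.

A system of test pairs $(v_i,g_i)$, one for each player, is \emph{free} if $\bigcap_i\Coin(v_i,g_i)=\emptyset$.
\end{defn}

Any pair of the legal form has $\gamma(v,g)=\gamma_i$, so it is a test pair. By Lemma \ref{reduce}, our goal is a free system of legal pairs. The next lemma uses the fat wedge argument familiar from Lusternik--Schnirelmann theory; compare \cite{Sv}.

\begin{lemma}\label{start}
There is a free system of test pairs.
\end{lemma}

\begin{proof}
Choose integral classes $\tilde\gamma_i$ whose rational images are positive multiples of the $\gamma_i$. Their product is torsion. After multiplying $\tilde\gamma_1$ by a positive integer we may assume it is zero. Represent these classes by a map $Z\to K=\prod_iSP^\infty(S^{d_i})$. Let $T\subset K$ be the set of points with at least one coordinate at the base point.

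The $i$th factor of $K$ has the based homotopy type of a CW complex whose $d_i$-skeleton consists of one vertex and one $d_i$-cell. As $d_i\geq2$, both $K$ and $T$ are simply connected, and $(K,T)$ is $(D-1)$-connected. The quotient $K/T$ is the smash product of the factors. Hence $\pi_D(K,T)\cong H_D(K,T;\Z)\cong\Z$, and $H^D(K,T;\Z)$ is generated by the cross product of the fundamental classes.

Since $\dim Z=D$, the only obstruction to deforming our map into $T$ is the primary one, which is the pull-back of this generator (see \cite[Section 4.3]{Hat}). It equals $\pm\tilde\gamma_1\cdots\tilde\gamma_N=0$. So the map is homotopic to some $(g_1,\dots,g_N):Z\to T$.

By compactness each $g_i$ takes values in a finite symmetric product, and $[g_i]$ is a positive multiple of $\gamma_i$. Let $v_i$ be a constant map with value different from $*$. Then $(v_i,g_i)$ is a test pair. At each $z\in Z$ some $g_i(z)$ is supported at $*$, so the system is free.
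\end{proof}

\subsection{Step 4: One Player at a Time}
We use standard facts about semialgebraic sets \cite[Sections 2.8, 9.2, 9.3]{BCR}. Compact semialgebraic pairs have semialgebraic triangulations. Dimension is preserved by closures and by semialgebraic bijections, and is not increased by semialgebraic maps. Hardt's triviality theorem gives the following principle.
\begin{itemize}
\item[(GP)] Let $\Lambda$ be an open Euclidean ball, and let $X$ and $Q\subset X\times\Lambda$ be semialgebraic. Suppose the fibre of $Q$ over each point of $X$ has codimension at least $c$ in $\Lambda$. Then outside a semialgebraic subset of $\Lambda$ of positive codimension, the fibres of $Q\to\Lambda$ have dimension at most $\dim X-c$.
\end{itemize}

The space $SP^M(S^d)$ is embedded as a compact semialgebraic set by generators of the ring of $\Sigma_M$-invariant polynomials, and membership of a point in a configuration is a semialgebraic relation. By triangulation and simplicial approximation, every configuration map from a compact polyhedron to $S^d$ is homotopic and arbitrarily close to a semialgebraic one.

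\begin{lemma}\label{generic}
Take a free system of test pairs and a player $i$. The pairs of the other players can be changed, keeping the system free and keeping legal pairs legal, so that
\[
E=\bigcap_{j\ne i}\Coin(v_j,g_j)
\]
is semialgebraic and the set
\[
E_2=\{z\in E:\ \pi_iz=\pi_iz'\text{ for some }z'\in E,\ z'\ne z\}
\]
has dimension at most $d_i-2$.
\end{lemma}

\begin{proof}
As $Z$ is compact, freeness survives uniformly small changes of the maps. So we may assume that $g_j$ is semialgebraic for every $j\ne i$. For a legal pair the approximation is made on $Z_{\nu(j)}$.

Regard $\ell_j(z)=(u_j(z),\pi_jz)$ as a point of a Euclidean space. For a small affine map $P_j$ from that space to $\R^{d_j+1}$, put
\[
v_j^P(z)=\frac{v_j(z)+P_j(\ell_j(z))}{|v_j(z)+P_j(\ell_j(z))|}.
\]
Let $P=(P_j)_{j\ne i}$ range over an open ball $\Lambda$ about $0$, so small that replacing $v_j$ by $v_j^P$ for all $j\neq i$ gives a free system of test pairs.

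Suppose $(v_j,g_j)=(u_j,g_j'\pi_j)$ is legal. Then $v_j^P(z)=\rho_{\pi_jz}(u_j(z))$, where the maps $\rho_b:S^{d_j}\to S^{d_j}$ depend continuously on $b$ and are uniformly $C^1$-close to the identity. For small $\Lambda$ they are diffeomorphisms. Put $g_j''(b)=\rho_b^{-1}(g_j'(b))$; scaling $P$ to $0$ shows that $g''_j$ is homotopic to $g_j'$. So $(u_j,g_j''\pi_j)$ is a legal pair with the same coincidence set as $(v_j^P,g_j)$. It therefore suffices to prove the dimension bound for
\[
E^P=\bigcap_{j\ne i}\Coin(v_j^P,g_j)
\]
and some $P\in\Lambda$.

Consider the pairs of distinct points $z,z'\in Z$ with $\pi_iz=\pi_iz'$. Divide them into finitely many semialgebraic sets $X_{J,J'}$, according to
\[
J=\{j:z_j\ne z'_j\},\qquad J'=\{j:u_j(z)\ne u_j(z')\}\subset J .
\]
Since each $u_j$ is finite-to-one on $Z_j$, we have $\dim X_{J,J'}\le D+d(J')$.

Let $\partial J$ be the set of players outside $J$ with a neighbour in $J$. The set $J$ is non-empty and disjoint from the non-empty set $\nu(i)$. Hence $i\notin\partial J$, and $\partial J\ne\emptyset$ because $\Gamma$ is connected.

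Fix $(z,z')\in X_{J,J'}$ and $j\ne i$. The map $P_j\mapsto v_j^P(z)$ is a submersion to $S^{d_j}$. If $j\in J'\cup\partial J$, then $\ell_j(z)\ne\ell_j(z')$. An affine map takes independent values at two distinct points, so in this case $P_j\mapsto(v_j^P(z),v_j^P(z'))$ is a submersion to $S^{d_j}\times S^{d_j}$. The supports of $g_j(z)$ and $g_j(z')$ are finite and independent of $P$. So the set of $P$ for which $z,z'\in E^P$ has codimension at least
\[
(D-d_i)+d(J'\setminus\{i\})+d(\partial J).
\]
By (GP), for generic $P$ the pairs in $X_{J,J'}$ with both points in $E^P$ form a set of dimension at most
\[
d_i+d(J'\cap\{i\})-d(\partial J).
\]
If $i\notin J'$, this is at most $d_i-2$ by the first inequality in \eqref{room}. If $i\in J'$, then $\nu(i)\subset\partial J$, and it is at most $d_i-2$ by the second. Choose $P$ generic for all $(J,J')$. The set $E_2$ is the union of the projections of these sets of pairs.
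\end{proof}

\begin{lemma}\label{legalize}
In a free system satisfying the conclusion of Lemma \ref{generic}, the pair of player $i$ can be replaced by a legal pair so that the system remains free.
\end{lemma}

\begin{proof}
Write $d=d_i$. Let $Y=\pi_i(E)\subset Z_{\nu(i)}$, and let $\pi:E\to Y$ be the restriction of $\pi_i$. Let $\Sigma$ be the closure of $\pi(E_2)$, and put $\Sigma'=\pi^{-1}(\Sigma)$. Then $\dim\Sigma\le d-2$. Also $\dim\Sigma'\le d-2$, since $\Sigma'\setminus E_2$ maps injectively to $\Sigma$. The map $\pi:(E,\Sigma')\to(Y,\Sigma)$ is a relative homeomorphism of compact triangulable pairs. The exact sequences of these pairs show that
\begin{equation}\label{iso}
\pi^*:H^d(Y)\to H^d(E)\quad\text{is an isomorphism.}
\end{equation}

We next construct a continuous map $h:Y\to S^d$ with $h(\pi z)\ne u_i(z)$ for all $z\in E$. The set $u_i(\Sigma')$ has dimension less than $d$, so we can choose $q\in S^d$ outside it. Then
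\[
O=Y\setminus\pi\bigl(E\cap u_i^{-1}(q)\bigr)
\]
is an open neighbourhood of $\Sigma$ in $Y$. Choose a continuous $\mu:Y\to[0,1]$ equal to $1$ near $\Sigma$ and to $0$ outside $O$. On $Y\setminus\Sigma$ the map $\bar u=u_i\circ\pi^{-1}$ is well defined and continuous. Put $h=q$ on $\Sigma$, and
\[
h=\frac{\mu q-(1-\mu)\bar u}{|\mu q-(1-\mu)\bar u|}\qquad\text{on }Y\setminus\Sigma .
\]
The numerator can be a non-negative multiple of $\bar u$ only where $\mu>0$ and $\bar u=q$, and there is no such point. So $h$ is continuous and has the required property.

Since the system is free, $E$ is disjoint from $\Coin(v_i,g_i)$. Apply Lemma \ref{coin} on $E$, first to $(v_i,g_i)$ and then to $(u_i,h\pi)$. This gives
\[
[u_i]+t_i\,\pi^*(\xi_i|_Y)=0\qquad\text{and}\qquad[u_i]+(-1)^d\pi^*[h]=0
\]
in $H^d(E)$. By \eqref{iso}, $[h]=(-1)^dt_i\,\xi_i|_Y$. By Lemma \ref{extend}, a multiple of $h$ extends to $g':Z_{\nu(i)}\cto S^d$ whose class is the restriction of $(-1)^dt_i\xi_i$. The pair $(u_i,g'\pi_i)$ is legal, and its coincidence set is disjoint from $E$.
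\end{proof}

\begin{proof}[Proof of Theorem \ref{counter}]
Families that are not separated were treated in Step 2. For a separated family, start with the free system of Lemma \ref{start}. Apply Lemmas \ref{generic} and \ref{legalize} for $i=1,\dots,N$ in turn. A pair that has been made legal stays legal, so we end with a free system of legal pairs. Lemma \ref{reduce} completes the proof.
\end{proof}

\subsection{Counterexamples that Need All the Players}\label{many}
Let $\Gamma$ be a triangle, and take
\[
A_1=S^4\times S^4,\qquad A_2=S^3\times S^3,\qquad A_3=S^2\times S^5 .
\]
Their cohomology lies in the positive degrees $\{4,8\}$, $\{3,6\}$ and $\{2,5,7\}$, so the family is separated. By Corollary \ref{easy}, every two-person game satisfying (A2) on two of these spaces has an equilibrium. But the identities $8=3+5$, $6=4+2$ and $7=4+3$ show that the generators of the six spheres form a resonance. So some three-person game satisfying (A1) and (A2) has no equilibrium. The same phenomenon occurs for any number of players.

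\begin{prop}
For every $N\ge3$ there are products of spheres $A_1,\dots,A_N$ which have a resonance over $\Q$ on the complete graph, while no proper subfamily has one.
\end{prop}

\begin{proof}
Let $\mathcal V$ be the space of rational $N\times N$ matrices with zero diagonal whose $k$th row and $k$th column have equal sums for every $k$. Choose $(m_{ij})\in\mathcal V$, with positive integer entries off the diagonal, such that every linear form with coefficients in $\{0,\pm1\}$ that vanishes at $(m_{ij})$ vanishes on all of $\mathcal V$. This is possible because only finitely many hyperplanes of $\mathcal V$ have to be avoided. Put $A_j=\prod_{i\ne j}S^{m_{ij}}$. The generators of the spheres form a resonance.

It remains to show that in any resonance all players are active. Expanding the products $y_j$, we may assume, without changing any degree, that each $x_{ij}$ is a monomial in the generators. Let $k$ be active. Condition (2) of Definition \ref{resdef} at $k$ reads $\sum c_{ij}m_{ij}=0$. Here the coefficients $c_{ik}\in\{0,1\}$ record the generators occurring in $y_k$, and are not all zero. For $j\ne k$, the coefficients $c_{ij}\in\{0,-1\}$ record the generators occurring in $x_{kj}$.

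This form vanishes on $\mathcal V$, so it is a combination of the equations defining $\mathcal V$. That is, $c_{ij}=h_j-h_i$ for some numbers $h_1,\dots,h_N$. The signs force the $h_j$ with $j\ne k$ to be equal, and $h_k$ to exceed them by $1$. Hence $c_{kj}=-1$ for every $j\ne k$. So $x_{kj}$ has positive degree, and $j$ is active.
\end{proof}

\end{document}
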